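# Expected Pivot Bounds for Equilibria of Randomly Biased Nonsymmetric Analog Networks

Claude

*Autonomous unpublished manuscript*

How many pivots does Lemke's algorithm need to reach an equilibrium of an analog network? Miller and Zucker (1992) proved that it reaches one when the amplifiers are piecewise-linear, but gave no bound on its running time. We give bounds for networks whose biases carry independent Gaussian noise of standard deviation $\sigma$. Suppose there are $n$ neurons, each with at most $\Delta$ inputs, no self-connection, and a monotone amplifier with at most $k$ corners and outputs in $[0,1]$. Let $F$ be the sum of the squared weights divided by $\sigma^2$. For arbitrary weights and gains, the expected number of pivots is at most $Ckn(C\Delta)^{F/8}$, which is polynomial when $F$ is bounded. Some networks need $\Delta^{F/19-C}$ pivots, so the exponent has the right order. For independent Gaussian weights of variance proportional to $1/n$ and a common amplifier of finite gain, we prove a polynomial bound with high probability, provided the mean-field stability criterion holds at the given mean bias and all lower ones.

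## 1 Introduction

When can an equilibrium of a recurrent network be computed quickly, if there is no energy function to descend? Miller and Zucker (1992) showed that the algorithm of Lemke (1965) finds an equilibrium of any Hopfield (1984) network with bounded piecewise-linear amplifiers, whatever its weights, gains, and biases. For the speed of the method they relied on experience and on the average-case analysis of Todd (1986). As they pointed out, that analysis concerns a different population of problems. They also asked how large a bias must be to "clamp" a network, removing most of its equilibria.

We now know that a polynomial bound is likely to need some assumption. Networks of step amplifiers are two-action polymatrix games, whose equilibria are PPAD-hard to compute (Daskalakis *et al.* 2009), even with constant error (Deligkas *et al.* 2022). Random perturbation explains the speed of the simplex method (Spielman and Teng 2004), but does not by itself make games easy. Two-player games remain hard under small noise (Chen *et al.* 2009), and under noise of constant size (Boodaghians *et al.* 2020).

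Our assumption is that the biases are $c=\bar c+\sigma\xi$, where $\bar c$ is arbitrary and $\xi$ is a standard Gaussian vector. The weight matrix $T$ is not perturbed. It has zero diagonal and at most $\Delta$ nonzero entries in each row. The amplifiers are monotone, have at most $k$ corners, and take values in $[0,1]$. Put

$$F=\frac1{\sigma^2}\sum_{i,j}T_{ij}^2 .$$

Our main result is that the number $L$ of pivots satisfies

$$\mathbb E L\le Ckn\,(C\Delta)^{F/8} \tag{1.1}$$

for an absolute constant $C$. The bound does not depend on the mean biases or on the gains, which may be infinite. It requires no symmetry, definiteness, or low rank.

For example, let $|T_{ij}|\le1$, so that the input to a neuron can vary by about $n$, and let $\sigma=\delta n$. Then 1.1 is polynomial for *every* fixed $\delta>0$. When $\delta$ is small, such a bias may be far too weak to fix any neuron against the influence of the others. We also construct networks with $\mathbb E L\ge\Delta^{F/19-C}$, so the exponent in 1.1 can be improved by at most a constant factor.

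The bound 1.1 is exponential for the usual random network, whose weights have size $n^{-1/2}$. For this ensemble, with finite gain, we prove a separate polynomial bound. Its hypothesis is the mean-field criterion for a stable fixed point, whose failure marks the transition to chaos (Sompolinsky *et al.* 1988; Kadmon and Sompolinsky 2015). The criterion must hold at all the biases through which the algorithm passes.

The closest earlier work is that of Attias *et al.* (2026), who study games with random action costs and homotopy methods for randomly perturbed smooth maps. Their results apply to more general problems, but concern approximate solutions and are exponential in the dimension. Interior-point methods give polynomial bounds for complementarity problems with sufficient matrices of bounded handicap (see Ma *et al.* 2026). Those problems have convex solution sets, which excludes networks with several isolated equilibria. We know of no earlier polynomial bound on Lemke's algorithm for either class of networks treated here.

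## 2 Overview of Paper

In Section 3 we write the equilibrium conditions as a complementarity problem on which Lemke's algorithm lowers all biases and then restores them. Following such a path through a piecewise-linear circuit goes back to Katzenelson (1965). We count its pivots by an integral of Kac–Rice type. Such integrals have been used to count equilibria of random networks by Wainrib and Touboul (2013), and recently in arXiv:2612.43803.

In Section 4 we prove 1.1. The main step compares the network with a feedforward network whose neurons are put in random order. The use of a random order comes from Radhakrishnan's (1997) proof of Bregman's theorem, and the estimate of each neuron's input is that of Horvitz and Thompson (1952).

Section 5 treats random weights, and Section 6 gives the limits of 1.1. Appendix A proves an inequality for principal minors, and Appendix B constructs the long paths. Throughout, $C$ denotes a constant that may change from line to line. It is absolute except in Section 5.

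## 3 Analog Networks as Complementarity Problems

After the membrane resistances are absorbed into the weights and biases, an equilibrium consists of inputs $u$ and outputs $V$ with

$$u=TV+c,\qquad (u_i,V_i)\in\Gamma_i . \tag{3.1}$$

The amplifier $\Gamma_i$ is a polygonal curve with at most $k$ corners, along which both coordinates are nondecreasing. It starts with a horizontal half-line at height 0 and ends with one at height 1. An amplifier with bounded input, as in Miller and Zucker (1992), gives the same equilibrium outputs once it is extended horizontally. We also allow vertical segments. A *step* amplifier consists of the two half-lines and a vertical segment at $u=0$.

Parametrize $\Gamma_i$ by $w=u+V$, writing its points as $(U_i(w),V_i(w))$. Both functions are continuous, nondecreasing, and piecewise-linear. If the corners are at $w=\beta_{il}$, then $V_i(w)=\sum_l a_{il}(w-\beta_{il})_+$ for suitable $a_{il}$. Lowering every bias by $t\ge0$ turns 3.1 into

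$$\Psi(w,t):=U(w)-TV(w)+t\mathbf 1=c . \tag{3.2}$$

Now introduce variables $y_{il},z_{il}$ for each corner, put $\tilde V_i=\sum_l a_{il}z_{il}$, and consider

$$y_{il}=z_{il}+\beta_{il}-\big[(I+T)\tilde V+c\big]_i+t,\qquad y,z\ge0,\quad y^\top z=0 . \tag{3.3}$$

Given a solution of 3.3, set $w=(I+T)\tilde V+c-t\mathbf 1$. Then $z_{il}=(w_i-\beta_{il})_+$, so $\tilde V=V(w)$ and 3.2 holds. The converse follows by reversing these steps.

Thus 3.3 is a linear complementarity problem of order at most $kn$, with artificial variable $t$ and covering vector $\mathbf 1$. By *Lemke's algorithm* we mean the standard algorithm (Cottle *et al.* 1992) applied to 3.3 in exact arithmetic. A pivot costs $O(k^2n^2)$ operations. This formulation differs from that of Miller and Zucker in needing neither auxiliary amplifiers nor a passage to games, and all our bounds refer to it.

The hyperplanes $w_i=\beta_{il}$ divide the half-space $t\ge0$ into *cells*, on each of which $\Psi$ is affine. Discard every $c$ in the image of a face on which $\Psi$ has rank less than $n$. These values form a null set, which includes the images of all faces of dimension less than $n$. For any other $c$, the solution set of 3.2 meets each cell in at most one segment or ray. It meets facets transversally and only in their relative interiors. It is therefore a union of disjoint polygonal paths and cycles, and no ties occur in pivoting.

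Since $V$ is bounded, the only unbounded piece is the ray on which $t$ is large and all outputs are zero. Lemke's algorithm traces the connected component of this ray, and so must end at $t=0$.

Call a solution of 3.2 a *corner point* if some $w_i$ is at a corner. Unless the initial ray already reaches $t=0$, in which case $L=0$, we have

$$L=\#\{\text{cells on the path}\}=1+\#\{\text{corner points on the path}\}. \tag{3.4}$$

Let $\rho$ be the density of $N(0,\sigma^2)$. Fix a neuron $i$ and a corner $\beta$, and restrict $\Psi$ to the hyperplane $w_i=\beta$. A linear change of variables on each facet shows that the expected number of corner points in a Borel subset $\Omega$ of this hyperplane is

$$\int_\Omega\left|\det\frac{\partial\Psi}{\partial(w_{-i},t)}\right|\,\prod_{j}\rho(\Psi_j-\bar c_j)\;dw_{-i}\,dt . \tag{3.5}$$

The same formula on the hyperplane $t=0$, with the variables $w$, counts the equilibria.

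## 4 Networks with Arbitrary Connections

In this section $T$ has zero diagonal and at most $\Delta\ge1$ nonzero entries per row. We need one estimate for the density in 3.5 and one for the determinant.

**Lemma 1.** *For any $b\in\mathbb R^n$ and any measurable $g_j:\mathbb R\to[0,1]$,*

$$\int\prod_i\rho\Big(u_i-b_i-\sum_jT_{ij}g_j(u_j)\Big)\,du\;\le\;Z:=(e^5\Delta)^{F/8}.$$

*Proof.* Put $x_j=g_j(u_j)-\tfrac12$ and absorb the resulting constants into $b$. Write

$$h_i=\sum_jT_{ij}x_j,\qquad Q_i=\sum_jT_{ij}^2x_j^2\le\tfrac14\sum_jT_{ij}^2 .$$

Give the neurons independent times $\tau_i$, uniform on $[0,1]$, and let $\tau_*=1/(\Delta+1)$. Estimate $h_i$ from the earlier neurons by

$$\hat h_i=\frac{1[\tau_i>\tau_*]}{(1-\tau_*)\,\tau_i}\sum_{j:\ \tau_j<\tau_i}T_{ij}x_j .$$

For fixed distinct times, integration from the latest neuron to the earliest gives

$$\int\prod_i\rho(u_i-b_i-\hat h_i)\,du=1 . \tag{4.1}$$

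Now fix $u$ and average over the times. Since $T_{ii}=0$, given $\tau_i=\tau$ the sum $\tau^{-1}\sum_{\tau_j<\tau}T_{ij}x_j$ has mean $h_i$ and variance $Q_i(1-\tau)/\tau$. Hence $\mathbb E\hat h_i=h_i$ and

$$\operatorname{Var}\hat h_i=\frac{h_i^2}{\Delta}+\Big(1+\frac1\Delta\Big)^2Q_i\int_{\tau_*}^1\frac{1-\tau}{\tau}\,d\tau\le(\log\Delta+5)\,Q_i .$$

Here we used $h_i^2\le\Delta Q_i$ and $(1+1/\Delta)^2\log(\Delta+1)\le\log(\Delta+1)+3$.

Because $\log\rho$ is quadratic,

$$\log\rho(u_i-b_i-h_i)=\mathbb E\log\rho(u_i-b_i-\hat h_i)+\frac{\operatorname{Var}\hat h_i}{2\sigma^2}.$$

Summing over $i$ and applying Jensen's inequality gives

$$\prod_i\rho(u_i-b_i-h_i)\le Z\;\mathbb E\prod_i\rho(u_i-b_i-\hat h_i).$$

Integrate over $u$ and use 4.1. ∎

For a square matrix $A$, let $M(A)=\sum_S|\det A_{SS}|$ be the sum of the absolute values of its principal minors, the empty minor being 1. Let $\|A\|_{\rm F}$ be its Frobenius norm. Appendix A proves the following.

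**Lemma 2.** *For every real square matrix $A$,*

$$M(A)\le\exp\Big(\sum_i|A_{ii}|+C\|A\|_{\rm F}^2\Big).$$

Put $\phi=\rho(0)$ and $A=\phi T$, so that $\|A\|_{\rm F}^2=F/2\pi$. Let $U'$ and $V'$ be the diagonal matrices of the slopes $U_j'(w_j)$ and $V_j'(w_j)$. For any matrix $B$ indexed by a set $X$ of neurons, expansion by columns gives

$$|\det(U'-BV')|\le\sum_{S\subseteq X}|\det B_{SS}|\,\omega_S,\qquad \omega_S=\prod_{j\in S}V_j'\prod_{j\in X\setminus S}U_j' . \tag{4.2}$$

We claim that, with $t$ and the variables outside $X$ held fixed,

$$\int\omega_S\prod_{j\in X}\rho(\Psi_j-\bar c_j)\,dw_X\le\phi^{|S|}Z . \tag{4.3}$$

To see this, bound the densities with $j\in S$ by $\phi$, and fix $w_S$. For $j\in X\setminus S$ substitute $du_j=U_j'\,dw_j$. The output $V_j$ is a function of $u_j$ except at finitely many values. Lemma 1, applied to the principal submatrix on $X\setminus S$, bounds this inner integral by $Z$. Finally, $\int V_j'\,dw_j=1$ for each $j\in S$. This last identity is the reason the gains drop out.

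Taking $B=T$ and $t=0$ in 4.2 and 4.3, the expected number of equilibria is at most

$$M(A)\,Z\le(C\Delta)^{F/8}. \tag{4.4}$$

We turn to the corner points with $w_i=\beta$. The column of the Jacobian in 3.5 that belongs to $t$ is $\mathbf 1$. Subtracting row $i$ from the other rows reduces the determinant, up to sign, to $\det(U'-BV')$. Here $X$ consists of all neurons except $i$, and $B_{lj}=T_{lj}-T_{ij}$. Thus

$$\phi B=A_{XX}-\mathbf 1a^\top,$$

where $a$ is row $i$ of $A$ restricted to $X$.

The quantity $(TV)_i$ always lies in a fixed interval of length $\sum_j|T_{ij}|$. Bound the $i$th density in 3.5 by its maximum over this interval. The result depends only on $t$, and has integral at most $1+\|a\|_1$. By 4.2 and 4.3, the expected number of these corner points is at most

$$(1+\|a\|_1)\;M(A_{XX}-\mathbf 1a^\top)\;Z . \tag{4.5}$$

The rank-one term may be large, so we scale it down before using Lemma 2. Let $\lambda=1/(1+\sqrt n\,\|a\|_2)$. Every minor of $A_{XX}-s\mathbf 1a^\top$ is affine in $s$. Extrapolating from $s=0$ and $s=\lambda$ gives

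$$M(A_{XX}-\mathbf 1a^\top)\le\lambda^{-1}\big[M(A_{XX})+M(A_{XX}-\lambda\mathbf 1a^\top)\big].$$

The matrix $\lambda\mathbf 1a^\top$ has Frobenius norm at most 1, and the absolute values of its diagonal entries sum to at most 1. By Lemma 2 the bracket is at most $Ce^{CF}$.

Since $1+\|a\|_1\le\lambda^{-1}$, the quantity 4.5 is at most $C(1+n\|a\|_2^2)e^{CF}Z$. Summing over all neurons and corners gives $Ckn(1+F)e^{CF}Z$. With 3.4 and 4.4 this proves our main result.

**Proposition 1.** *Consider a network 3.1 whose weight matrix has zero diagonal and at most $\Delta\ge1$ nonzero entries per row. Let the weights, amplifiers, and mean biases be otherwise arbitrary, and let $c=\bar c+\sigma\xi$. With probability one Lemke's algorithm computes an exact equilibrium, and*

$$\mathbb E L\le Ckn\,(C\Delta)^{F/8}.$$

*The expected number of equilibria is at most $(C\Delta)^{F/8}$.*

## 5 Extension to Random Connections

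Now let all neurons share a continuous piecewise-linear amplifier $g$ of the kind described in Section 3. Let all $n^2$ weights, including the diagonal ones, be independent $N(0,J^2/n)$. Let the biases be $N(\bar c,\sigma^2)$, independent of each other and of the weights, where $\bar c$ is now a scalar. Section 3 applies for each value of $T$. Constants in this section may depend on $g,J,\bar c$, and $\sigma>0$.

For $q\in[0,1]$ and $Y\sim N(\mu,\sigma^2+J^2q)$, define

$$Q(\mu,q)=\mathbb E\,g(Y)^2,\qquad X(\mu,q)=J^2\,\mathbb E\,g'(Y)^2 .$$

We assume the mean-field stability criterion

$$X(\mu,q)<1\quad\text{whenever }\mu\le\bar c\text{ and }Q(\mu,q)=q . \tag{5.1}$$

If $g$ has maximum slope $\gamma$, then $X\le J^2\gamma/(\sigma\sqrt{2\pi})$. So a sufficiently large $\sigma$, independent of $n$, ensures 5.1.

Both $Q$ and $X$ are continuous, and $X\to0$ uniformly in $q$ as $\mu\to-\infty$. By compactness there is $\delta\in(0,1/4)$ such that

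$$\mu\le\bar c\ \text{ and }\ |Q(\mu,q)-q|\le2\delta\quad\Longrightarrow\quad X(\mu,q)\le1-4\delta . \tag{5.2}$$

We shall count only part of the solution set, and show that the path stays in that part. Since the gain is finite, we may use $u$ in place of $w$. At a corner point of neuron $i$, let $D$ be diagonal with $D_{jj}=g'(u_j)$ for $j\ne i$ and $D_{ii}=0$. Put

$$\chi=\frac{J^2}{n}\operatorname{tr}D^2 .$$

Call the point *tame* if $\chi\le1-\delta$, and *marginal* if $1-2\delta\le\chi\le1-\delta$. The first corner point of the path has $\chi=0$, and consecutive ones differ in $\chi$ by $O(1/n)$. Thus for large $n$, if there are no marginal points, every corner point of the path is tame.

Fix $i$ and a corner $u_i=\beta$. Write

$$V=g(u),\qquad q=\|V\|_2^2/n,\qquad s^2=\sigma^2+J^2q,\qquad h=u+(t-\bar c)\mathbf 1,$$

and let $\rho_s$ be the density of $N(0,s^2)$. Averaging 3.5 over $T$ turns its integrand into

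$$\prod_j\rho_s(h_j)\cdot\mathbb E\big[\,|\det H|\;\big|\;TV+\sigma\xi=h\big],\qquad H=I-TD+(\mathbf 1-e_i)e_i^\top, \tag{5.3}$$

where $e_i$ is the $i$th unit vector.

Under the conditioning, $T$ is distributed as $(J^2/ns^2)\,hV^\top+T'\Sigma^{1/2}$. Here $T'$ is an unconditioned copy of $T$, and $\Sigma=I-(J^2/ns^2)VV^\top$ has eigenvalues in $[0,1]$. Hence $H$ is distributed as $I+K-T'B$, where $B=\Sigma^{1/2}D$ and $K$ is deterministic. The matrix $K$ has rank at most 2, and its operator norm is at most

$$R:=\sqrt n+C\|h\|_2/\sqrt n .$$

For any fixed square matrix $B_0$, expand $\det(I-T'B_0)$ in principal minors of $T'B_0$. The rows of $T'B_0$ are independent and centered, so distinct minors are orthogonal. The minor on $S$ has second moment $|S|!\,(J^2/n)^{|S|}\det(B_0^\top B_0)_{SS}$. The principal minors of order $m$ of a positive semidefinite matrix sum to at most the $m$th power of its trace divided by $m!$. Therefore

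$$\mathbb E\det(I-T'B_0)^2\le\sum_{m\ge0}\big(J^2\|B_0\|_{\rm F}^2/n\big)^m . \tag{5.4}$$

Suppose $\chi\le1-\delta$, and let $|\lambda|\le\delta/(4R)$. Then $|\det(I+\lambda K)|\le C$, and $B_0=B(I+\lambda K)^{-1}$ satisfies

$$J^2\|B_0\|_{\rm F}^2/n\le(1-\delta)/(1-\delta/2)<1 .$$

By 5.4, $\mathbb E|\det(I+\lambda K-T'B)|\le C$. This determinant is a polynomial of degree at most 2 in $\lambda$. Extrapolating from $\lambda=0,\pm\delta/(4R)$ to $\lambda=1$ bounds the conditional expectation in 5.3 by

$$CR^2\le C\big(n+\|h\|_2^2/n\big). \tag{5.5}$$

Divide the domain of integration into $n+1$ parts according to the value $q_*=\lceil nq\rceil/n$, and put $s_*^2=\sigma^2+J^2q_*$. Then $s\le s_*$ and $(s_*/s)^n\le C$, so

$$\prod_j\rho_s(h_j)\le C\prod_j\rho_{s_*}(h_j).$$

On each part we may therefore treat the $u_j$, $j\ne i$, as independent $N(\bar c-t,s_*^2)$ variables, and integrate over $t$ against $\rho_{s_*}(\beta+t-\bar c)$. By 5.5, each part contributes at most $Cn$ tame points. Summing over parts, neurons, and corners gives

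$$\mathbb E\,\#\{\text{tame points}\}\le Cn^3 .$$

A marginal point must also satisfy $|q-q_*|\le1/n$ and $\chi\ge1-2\delta$. Up to $O(1/n)$, the quantities $q$ and $\chi$ are averages of independent bounded variables with means $Q(\bar c-t,q_*)$ and $X(\bar c-t,q_*)$. By 5.2, for large $n$ one of these averages must deviate from its mean by at least $\delta$. Hoeffding's inequality bounds the probability of this by $Ce^{-n/C}$, uniformly in $t\ge0$. Using Cauchy–Schwarz for the factor 5.5, and summing as before, we find that the expected number of marginal points is at most $Ce^{-n/C}$.

Markov's inequality applied to the two counts now gives

**Proposition 2.** *For the Gaussian networks of this section, assume 5.1. There is a constant $C=C(g,J,\bar c,\sigma)$ such that, for all $n$ and all $\theta>0$,*

$$\Pr(L>\theta n^3)\le C/\theta+Ce^{-n/C}.$$

## 6 Complexity of Computing Equilibria

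Proposition 1 gives a quantitative answer to the question of how much random bias makes a clamp.

- If $F\log(2\Delta)\to0$, the expected number of equilibria tends to 1. Since one always exists, it is unique with probability tending to 1.
- If $F\le1/\log n$, the algorithm takes $O(kn)$ pivots and $O(k^3n^3)$ operations in expectation. For fixed $k$ these are the orders that Miller and Zucker reported from experience.
- If $|T_{ij}|\le1$ and $\sigma=\delta n$, then $\mathbb EL\le Ckn(Cn)^{1/(8\delta^2)}$.
- If $|T_{ij}|\le1$ and $\sigma=\delta\Delta$, then $F\le n/(\delta^2\Delta)$. For fixed $k$ and $\delta$, the bound is $e^{o(n)}$ whenever $\Delta\to\infty$.

In the third case the order of the noise cannot be reduced to $n^{1-\eta}$, for any fixed $\eta\in(0,1)$, by any polynomial-time algorithm, unless PPAD has randomized polynomial-time algorithms. This is a routine consequence of known results, using the population construction found, for example, in Goldberg and Katzman (2022).

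Indeed, Deligkas *et al.* (2022) prove that it is PPAD-hard to find a $1/4$-well-supported equilibrium of a two-action polymatrix game with payoffs in $[0,1]$. In such a game with $m$ players, write the advantage of player $i$'s second action as $h_i(x)=\sum_{j\ne i}B_{ij}x_j+b_i$. Then $|B_{ij}|\le2$. Replace each player by $N=m^{\lceil2/\eta\rceil}$ step neurons, with weights $B_{ij}/2$ and mean biases $Nb_i/2$. If $x$ lists the average outputs of the groups, a neuron of group $i$ has input $Nh_i(x)/2$ plus noise. For $\sigma=n^{1-\eta}$, with high probability all noise terms are smaller than $N/8$ in absolute value. At any equilibrium, $h_i(x)>1/4$ then forces $x_i=1$, and $h_i(x)<-1/4$ forces $x_i=0$. Thus $x$ solves the game.

For Lemke's algorithm itself, Appendix B gives an unconditional limit.

**Proposition 3.** *For every sufficiently large even $\Delta$ and every integer $r\ge1$, there is a network of $1+r\Delta/2$ step amplifiers that satisfies the hypotheses of Proposition 1, with $6r\le F\le7r+C$ and*

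$$\mathbb EL\ge\Delta^{F/19-C}.$$

We have not determined the best constant between $1/19$ and $1/8$. Nor do we prove anything about the Gaussian networks of Section 5 when 5.1 fails, beyond termination. As in the original method, the equilibrium found need not be stable.

## 7 Appendix A: Sums of Principal Minors

Here we prove Lemma 2. If $A^\circ$ is $A$ with its diagonal removed, expansion along the diagonal gives $M(A)\le M(A^\circ)\prod_i(1+|A_{ii}|)$. We may therefore assume that $A$ has zero diagonal.

For some set $X$ of indices, the entries $(i,j)$ with exactly one of $i,j$ in $X$ carry at least half of $\|A\|_{\rm F}^2$, since a random set achieves this on average. Let $A^1$ consist of those entries with $i\in X$, and $A^2$ of those with $j\in X$. Repeat with the remaining entries. This gives a finite decomposition $A=\sum_lA^l$ with

$$\|A^l\|_{\rm F}^2\le2^{1-l/2}\|A\|_{\rm F}^2, \tag{7.1}$$

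in which no index labels both a nonzero row and a nonzero column of the same $A^l$.

By multilinearity and Laplace expansion,

$$\det A_{SS}=\sum\pm\prod_l\det A^l_{R_lC_l}.$$

The sum is over pairs of ordered partitions $(R_l)$ and $(C_l)$ of $S$ with $|R_l|=|C_l|$, empty parts being allowed. Put $S_{lm}=R_l\cap C_m$. These sets determine the term, and in a nonzero term $S_{ll}$ is empty.

Let $p_l=1/(l(l+1))$, so that $\sum_lp_l\le1$. For an arbitrary family of sets $(S_{lm})_{l\ne m}$, put $R_l=\bigcup_mS_{lm}$ and $C_l=\bigcup_mS_{ml}$. Define

$$f_l=|\det A^l_{R_lC_l}|\;\prod_{m\ne l}(p_m/p_l)^{(|S_{lm}|+|S_{ml}|)/2}$$

if both unions are disjoint unions and $|R_l|=|C_l|$. Otherwise put $f_l=0$. The weights cancel in $\prod_lf_l$, so

$$M(A)\le\sum_{(S_{lm})}\prod_lf_l .$$

Each variable $S_{lm}$ occurs in exactly two factors, $f_l$ and $f_m$. It follows that

$$\sum_{(S_{lm})}\prod_lf_l\le\prod_l\|f_l\|_2, \tag{7.2}$$

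where each norm is taken over the variables of that factor. This is a case of Finner's (1992) inequality. To prove it directly, merge two factors by summing over their shared variables. By Cauchy–Schwarz the merged factor has norm at most the product of their norms, and we may continue by induction.

Given $R_l$ and $C_l$, each of their elements chooses an index $m\ne l$. In $f_l^2$ these choices have total weight $\sum_{m\ne l}p_m/p_l\le1/p_l$ per element. By the Cauchy–Binet formula,

$$\|f_l\|_2^2\le\sum_{|R|=|R'|}p_l^{-2|R|}\big(\det A^l_{RR'}\big)^2=\det\big(I+p_l^{-2}(A^l)^\top A^l\big)\le\exp\big(\|A^l\|_{\rm F}^2/p_l^2\big).$$

Since $\sum_ll^2(l+1)^22^{-l/2}$ converges, 7.1 and 7.2 give $M(A)\le\exp(C\|A\|_{\rm F}^2)$. ∎

## 8 Appendix B: Networks with Long Paths

We now prove Proposition 3. The network is a chain of blocks, each a mean-field ferromagnet in a random field at its critical coupling. The path zigzags through each block, and the zigzags multiply along the chain, in the spirit of Klee and Minty (1972). Here they are produced by the noise itself.

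Take $\sigma=1$ and $N=\Delta/2$ large, and put

$$a=\sqrt{2\pi},\qquad \nu=N^{-1/2},\qquad W=N^{-1/6},\qquad \epsilon=100N^{-1/3}.$$

Thus $W^3=\nu$ and $\epsilon W=100\nu$.

Neuron 0 has no inputs and has bias $c_0=1+\xi_0$. The other neurons form $r$ blocks of size $N$. Define

$$m_0=W\big(V_0-\tfrac12\big),\qquad m_j=a\Big(\frac1N\sum_{i\in\text{block }j}V_i-\frac12\Big).$$

Choose the weights and mean biases so that in 3.2 a neuron $i$ of block $j$ has input

$$u_i=m_j+\epsilon m_{j-1}-\frac aNV_i+1-t+\xi_i .$$

The third term cancels the self-connection. Each neuron has at most $2N$ inputs, and for large $N$

$$F=2\pi r(1-1/N)+2\pi(r-1)\epsilon^2+10^4\in[\,6r,\ 6.3r+10^4\,]. \tag{8.1}$$

Put $\tau=-\xi_0$ and suppose $|\tau|\le\nu$, an event of probability at least $\nu/C$. We examine the solutions with $t=c_0>0$, at which $V_0$ may take any value in $[0,1]$.

Let $s_j=m_j+\epsilon m_{j-1}+\tau$. The step amplifier forces $V_i$ to equal $(s_j+\xi_i)N/a$, truncated to $[0,1]$. Hence $m_j=G_j(s_j)$ for a continuous nondecreasing function $G_j$ that depends only on the noise in block $j$. The solutions with $t=c_0$ are described by $|m_0|\le W/2$ and

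$$s_j-G_j(s_j)-\tau=\epsilon m_{j-1},\qquad m_j=G_j(s_j),\qquad j=1,\dots,r . \tag{8.2}$$

Let $\Phi$ be the standard normal distribution function, and put $G(s)=a(\Phi(s)-\frac12)$. The function $s-G(s)$ is odd and increasing, and has absolute value at most $|s|^3/6$. Call block $j$ *good* if $\sup_s|G_j(s)-G(s)|\le25\nu$. For a good block and large $N$,

$$\begin{aligned}
&s-G_j(s)-\tau\le\epsilon W/3 \quad\text{for } s\le W, &&G_j(W)\ge W/2,\\
&s-G_j(s)-\tau\ge-\epsilon W/3 \quad\text{for } s\ge -W,\qquad &&G_j(-W)\le-W/2 .
\end{aligned} \tag{8.3}$$

**Lemma 3.** *If $|\tau|\le\nu$ and all blocks are good, then almost surely Lemke's path contains every solution of 8.2 with $|s_r|\le W$.*

*Proof.* We first show that the set $\Lambda$ of these solutions is connected. If $|s_j|\le W$, then 8.2 determines $m_{j-1}$, and $|m_{j-1}|\le W/3$ by 8.3. For $j=1$ this is an admissible value of $m_0$. For $j\ge2$, the values $s_{j-1}$ with $G_{j-1}(s_{j-1})=m_{j-1}$ form a nonempty closed interval in $[-W,W]$. So $\Lambda$ is obtained from the interval $|s_r|\le W$ by adjoining one coordinate at a time. At each stage we have a compact set projecting onto the preceding one with connected fibers. By induction each of these sets is connected.

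The path starts with $V_0=0$ and ends, at $t=0<c_0$, with $V_0=1$. It therefore contains an arc on which $t=c_0$ and $m_0$ passes from $-W/2$ to $W/2$. By 8.2 and 8.3, $m_{j-1}\le-W/2$ implies $s_j<-W$, and hence $m_j\le-W/2$. Thus $s_r<-W$ at the start of the arc. Likewise $s_r>W$ at its end, so the arc meets $\Lambda$. Since the path is a connected component of the solution set, it contains $\Lambda$. ∎

It remains to find many cells that meet $\Lambda$. Call an integer $l$ *central* if $m=a(l/N-\frac12)$ satisfies $|m|\le W/100$. For large $N$ there are at least $NW/C$ central integers.

Fix one block, a central $l$, and a number $y$ with $|y|\le2\nu$. Put $s=m+y$, so that $|s|\le W$. Let $E(l,y)$ be the event that exactly $l$ neurons of the block have $-\xi_i<s-a/N$, and all the others have $-\xi_i>s$. On this event $G_j(s)=m$, and all neurons of the block are strictly saturated.

With $p=\Phi(s)$ and $p'=\Phi(s-a/N)$, we have $0\le p-p'\le1/N$ and

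$$|p-l/N|=|G(s)-s+y|/a\le2\nu .$$

Stirling's formula then gives

$$\Pr E(l,y)=\binom Nl(p')^l(1-p)^{N-l}\ge\nu/C . \tag{8.4}$$

We claim that, given $E(l,y)$, the block is good with probability at least $1/2$. Condition also on which neurons are on. The thresholds $-\xi_i$ in the two groups are then independent samples from the distribution functions

$$\min(\Phi,p')/p'\qquad\text{and}\qquad(\Phi-p)_+/(1-p).$$

Their mixture with weights $l/N$ and $1-l/N$ differs from $\Phi$ by at most

$$|l/N-p'|+(p-p')+|l/N-p|\le5\nu .$$

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) states that the empirical distribution function of $d$ independent samples has uniform error greater than $x$ with probability at most $2e^{-2dx^2}$. Each group has at least $N/3$ members. So with probability at least $1-4e^{-6}$ both errors are at most $3\nu$, and the empirical distribution function $\hat\Phi$ of the whole block is within $8\nu$ of $\Phi$.

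For every $x$, the value $G_j(x)$ lies between $a(\hat\Phi(x-a/N)-\frac12)$ and $a(\hat\Phi(x)-\frac12)$. Hence $\sup|G_j-G|\le a(8\nu+1/N)\le25\nu$, which proves the claim.

Finally, fix $\tau$ and central integers $l_1,\dots,l_r$, with corresponding values $m_1,\dots,m_r$. Put $m_0=0$ and $y_j=\epsilon m_{j-1}+\tau$, so that $|y_j|\le2\nu$. The blocks have independent noise. By 8.4 and the claim, with probability at least $(\nu/C)^r$ every block $j$ is good and satisfies $E(l_j,y_j)$.

In that case we have a point of $\Lambda$ in the interior of a cell, and by Lemma 3 it lies on the path. Different sequences $(l_j)$ give different cells. Summing over the sequences, averaging over $\tau$, and using 3.4, we obtain

$$\mathbb EL\ge\frac\nu C\Big(\frac{NW\nu}{C}\Big)^r=\frac{N^{-1/2}}{C}\Big(\frac{N^{1/3}}{C}\Big)^r .$$

Since $6.3/19<1/3$, for large $N$ this is at least $\Delta^{6.3r/19-1}$. Proposition 3 follows from 8.1. ∎
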